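\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Can a Windfall Hurt a Member of a Household\\ with a Common Portfolio?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A household maximizes a weighted sum of power utilities, one for each consumption stream and one for final wealth, in an arbitrage-free market where the value is finite. If the market is complete, every term of the sum increases with initial wealth. In incomplete markets, we show that no term can decrease if there are only two utilities, or if prices are continuous. By contrast, for every household with three or more utilities and pairwise distinct risk aversions, there is a finite market in which some increase in wealth lowers one of the terms. Such losses obey sharp bounds that do not depend on the market. If those who gain have risk aversions in $[R_-,R_+]$ with $R_-R_+\ge1$, those who lose held at most the fraction $\big((\sqrt{R_+}-\sqrt{R_-})/(\sqrt{R_+}+\sqrt{R_-})\big)^2$ of the wealth, whatever the size of the windfall. For distinct risk aversions and freely chosen market and Pareto weights, we also characterize, up to strictness of the inequalities, the individual utilities that can occur at finitely many wealth levels. The consumption satisfaction proportion of a single agent is monotone in every market, while that of a couple can have arbitrarily many humps.
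\end{abstract}

\section{Introduction}

The collective approach to the household describes efficient decisions by a sharing rule, which assigns part of the common resources to each member \cite{Chiappori}. Mbodji, Nguyen-Huu and Pirvu \cite{MNP} find this rule for a couple that finances two consumption streams and a final wealth in a complete market. Each of the three shares increases with the initial endowment, so an inheritance benefits everybody. They also compare the couple with the single agent of Six \cite{Six}, who has one utility for consumption and another for final wealth. The fraction of the endowment devoted to consumption, called the \emph{consumption satisfaction proportion} (CSP), is monotone in wealth for the single agent and may change direction for the couple. Incomplete markets are left open in \cite{MNP}.

We ask whether everybody still benefits from a windfall when the market is incomplete. The household maximizes
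\begin{equation}\label{eq:objective}
J(c)=\E\Big[\sum_{i=1}^{n-1}\lambda_i\int_0^T B^i_t\,U_i(c^i_t)\,dt+\lambda_nB^n_T\,U_n(X_T)\Big],
\end{equation}
where $U_i$ is a power utility with relative risk aversion $R_i$, $B^i$ is a discount factor and $\lambda_i$ is a Pareto weight. We call the $n$ indices \emph{claimants}, and measure the welfare of a claimant by its own term in \eqref{eq:objective}. The single agent has $n=2$ and the couple has $n=3$. A windfall raises initial wealth and leaves the weights unchanged. The household could use it to scale up its old plan, which would benefit every claimant. However, a richer household also changes its portfolio, and in an incomplete market it may be unable to shield a claimant from that change.

The answer separates the couple from the single agent. With two claimants, both always gain (Proposition \ref{prop:two}). With continuous prices, nobody loses (Theorem \ref{thm:continuous}). With $n\ge3$ and distinct risk aversions, a claimant of intermediate risk aversion loses in some market with a single jump, whatever the weights. At a suitable wealth level, a windfall of one percent can remove more than ninety-nine percent of that claimant's certainty equivalent (Theorem \ref{thm:losers}).

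Only claimants with a small share are exposed. Let the risk aversions of the gainers lie in $[R_-,R_+]$ and put
\begin{equation}\label{eq:tau}
\tau:=\Big(\frac{\sqrt{R_+}-\sqrt{R_-}}{\sqrt{R_+}+\sqrt{R_-}}\Big)^2 .
\end{equation}
The losers together hold a share of at most $\tau$, before the windfall if $R_-R_+\ge1$ and after it if $R_-R_+\le1$ (Theorem \ref{thm:threshold}). We also bound the loss of a claimant by an explicit multiple of the gain of the household (Theorem \ref{thm:loss}). For $n\ge3$ and distinct risk aversions, both constants are the best possible over all markets and weights. Sharpness comes from Theorem \ref{thm:realize}: the revealed preference inequalities for a convex budget set are necessary in every market, and their strict form is sufficient for some market and some weights.

The closest earlier result that we know is due to Kramkov and S\^irbu \cite[Remark 2 and Example 4]{KS}. They show that in an incomplete market the derivative of optimal wealth with respect to initial capital need not be positive. This concerns individual states, whereas a claimant's expected utility averages over all states. Efficient shares of a given aggregate risk increase with that aggregate \cite{Wilson}, and Hara \cite{Hara} characterizes those static rules. With several goods, natural allocation rules can harm someone when resources grow \cite{CT,MT}, and Quah \cite{Quah} gives conditions under which the solution of a constrained problem increases with the constraint set. Here there is one good and the beliefs are common, and part of the task is to find which constraint sets a financial market can produce. Other nonmonotonicities of collective saving and investment concern changes in risk aversion \cite{Mazzocco,Aliyev}. Chen, Laudag\'e and Zhu \cite{CLZ} study how the cost of a regulatory constraint is distributed among power investors in a complete market.

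The markets that we construct have very small probabilities and very large payoffs. They show what the model allows, and we make no claim about calibrated markets.

Section \ref{sec:market} describes the market. Section \ref{sec:household} defines the sharing rule and reduces the problem to finite dimension. Section \ref{sec:solution} contains the main results and the comparison with the single agent. Section \ref{sec:application} evaluates them at the risk aversions used in \cite{MNP}.

\section{The market and the portfolios}\label{sec:market}

\subsection{A possibly incomplete market}

Let $(\Omega,\F,(\F_t)_{t\le T},\PP)$ satisfy the usual conditions, with $\F_0$ trivial. The riskless asset has price $1$; a deterministic interest rate can be absorbed in the discount factors. The risky prices form a semimartingale $S$ that admits an equivalent local martingale measure. All our examples are of the following kind.

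\begin{definition}
A \emph{one-jump market} has a finite state space and a date $t_0\in(0,T)$ at which the state is revealed. The filtration is trivial before $t_0$, and $S$ is constant except for a jump $\Delta S$ at $t_0$.
\end{definition}

We specify only $\Delta S$. Prices are positive if $S_0$ is taken large enough.

\subsection{Admissible plans}

The household chooses a predictable $S$-integrable portfolio $\pi$ and nonnegative, progressively measurable, pathwise integrable consumption rates $c^1,\dots,c^{n-1}$. Its wealth is
\[
X_t=x+\int_0^t\pi_s\,dS_s-\sum_{i<n}\int_0^tc^i_s\,ds .
\]
We write $c^n:=X_T$ and denote by $A(x)$ the set of plans $c=(c^1,\dots,c^n)$ obtained with $X\ge0$. This set is convex, and $A(x)=xA(1)$.

\section{The problem of the household}\label{sec:household}

\subsection{Preferences}

Throughout, $n\ge2$ and
\[
U_i(z)=z^{\g_i}/\g_i,\qquad \g_i<1,\quad \g_i\ne0,\qquad R_i:=1-\g_i .
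\]
The functions $B^i$ are deterministic, continuous and positive. The weights $\lambda_i$ are positive constants, which need not add up to one. Put
\[
M_i(c^i):=\Big(\E\int_0^TB^i_t(c^i_t)^{\g_i}dt\Big)^{1/\g_i}\quad(i<n),\qquad
M_n(c^n):=\big(\E[B^n_T(c^n)^{\g_n}]\big)^{1/\g_n},
\]
with value $0$ if $\g_i<0$ and the expectation is infinite. Up to a constant factor, $M_i$ is the certainty equivalent of claimant $i$. It is increasing, concave and positively homogeneous. With $M=(M_1,\dots,M_n)$,
\[
J(c)=F(M(c)),\qquad F(e):=\sum_i\lambda_iU_i(e_i).
\]
The following finiteness condition is part of what we mean by a market.

\begin{assumption}\label{ass}
$M$ is bounded on $A(1)$.
\end{assumption}

\subsection{Value functions and the sharing rule}

Call a subset of $\R^n_+$ a \emph{possibility set} if it is compact, convex, closed downwards in $\R_+^n$, and contains a strictly positive vector. The market defines the possibility set
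\[
K:=\text{closure of }\{e\in\R_+^n:\ e\le M(c)\text{ for some }c\in A(1)\}.
\]
Distances between sets are Hausdorff distances.

\begin{lemma}\label{lem:argmax}
On each possibility set $F$ has a unique maximizer. It is strictly positive and depends continuously on the set.
\end{lemma}

\begin{proof}
The function $F:\R_+^n\to[-\infty,\infty)$ is continuous, and strictly concave where finite. This gives existence and uniqueness. If the maximizer had a zero coordinate, a small move towards a strictly positive point would increase $F$, since $U_i'(0)=\infty$. If the sets converge, continuity of $F$ shows that every limit point of the maximizers is the maximizer on the limit set.
\end{proof}

Let $m(x)$ be the maximizer of $F$ on $xK$, and put
\[
V_i(x):=\lambda_iU_i(m_i(x)),\qquad V(x):=\sum_iV_i(x)=\sup_{A(x)}J .
\]
The argument of $V_i$ is the wealth of the whole household. Along every maximizing sequence of plans, $M(c)$ tends to $m(x)$, so we shall not need the existence of an optimal plan. The \emph{sharing rule} gives claimant $i$ the fraction
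\begin{equation}\label{eq:w}
w_i(x):=\frac{\lambda_im_i(x)^{\g_i}}{\sum_j\lambda_jm_j(x)^{\g_j}},\qquad\text{and}\qquad \mathrm{CSP}(x):=1-w_n(x).
\end{equation}
To interpret it, note that the concave function $V$ lies above $x'\mapsto F(x'm(x)/x)$ and touches it at $x$. Hence $V$ is differentiable and $xV'(x)=\sum_j\lambda_jm_j(x)^{\g_j}$. For an optimal plan, $xw_i(x)$ is therefore the value of $c^i$ at the household's own state prices $\lambda_iB^iU_i'(c^i)/V'(x)$. In a complete market these are the market state prices, and $xw_i(x)$ is the initial allocation of \cite{MNP}.

For two wealth levels $x$ and $x'$ we write
\[
g_i:=\frac{m_i(x')}{m_i(x)},\qquad h_i:=g_i^{-R_i},\qquad \av{f}:=\sum_iw_i(x)f_i .
\]
By \eqref{eq:w},
\begin{equation}\label{eq:update}
w_i(x')=w_i(x)\,g_ih_i/\av{gh}.
\end{equation}

\begin{proposition}\label{prop:basic}
The function $m$ is locally Lipschitz on $(0,\infty)$, and for all $x,x'>0$,
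\begin{equation}\label{eq:key}
\av{g}\le\frac{x'}{x}\le\frac{\av{gh}}{\av{h}} .
\end{equation}
\end{proposition}

\begin{proof}
Put $e=m(x)/x$ and $e'=m(x')/x'$, which belong to $K$. The first order condition $\nabla F(xe)\cdot(e'-e)\le0$ is the left inequality. By \eqref{eq:update}, the right inequality is the left one with $x$ and $x'$ exchanged.

The two first order conditions together give $(\nabla F(xe)-\nabla F(x'e'))\cdot(e-e')\ge0$. For $x,x'$ in a compact interval, Lemma \ref{lem:argmax} keeps $e,e'$ in a compact box in $(0,\infty)^n$. On such boxes $F$ is uniformly concave and $\nabla F$ is Lipschitz. Adding and subtracting $\nabla F(xe')$ gives $|e-e'|^2\le C|x-x'|\,|e-e'|$.
\end{proof}

\section{Answer to the question}\label{sec:solution}

\subsection{The attainable sharing rules}

In a complete market $K$ is a simplex. We show that, when risk aversions are distinct, an incomplete market can give $K$ approximately any shape, up to the units on the axes. The first step imposes linear constraints on wealth by means of rare crashes.

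For $i<n$, let $\varphi_i$ be the probability density on $[0,T]$ proportional to $(B^i)^{1/R_i}$. Define the constant $b_i>0$ by $B^i=b_i^{\g_i}\varphi_i^{R_i}$. Jensen's inequality for the measure $\varphi_i\,dt$ gives, for $f\ge0$,
\begin{equation}\label{eq:jensen}
\Big(\int_0^TB^i_tf_t^{\g_i}dt\Big)^{1/\g_i}\le b_i\int_0^Tf_t\,dt,
\end{equation}
with equality if $f$ is proportional to $\varphi_i$. Put $b_n:=(B^n_T)^{1/\g_n}$.

Let $q$ be a strictly positive probability on $\{1,\dots,d\}$, and write $\|z\|_\g:=(\sum_jq_jz_j^\g)^{1/\g}$ for $z\in\R_+^d$. For $p=(p^1,\dots,p^N)$ with $p^k\in(0,\infty)^d$, define
\begin{align*}
P(p)&:=\{y\in\R_+^d:\ p^k\cdot y\le1\text{ for all }k\},\\
K_0(q,p)&:=\Big\{\big(b_i\|z^i\|_{\g_i}\big)_{i\le n}:\ z^i\in\R_+^d,\ \sum_iz^i\in P(p)\Big\}.
\end{align*}
The latter is the possibility set of a static problem, in which the household picks a wealth vector in $P(p)$ and divides it state by state.

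\begin{lemma}\label{lem:crash}
Fix $q$, a compact set $\Pi\subset(0,\infty)^{dN}$ and $\delta>0$. There are $L>1$ and one-jump markets indexed by $p\in\Pi$, with $d$ risky assets and $d+N$ states, whose possibility sets $K(p)$ are continuous in $p$ and satisfy $\operatorname{dist}(K(p)/L,K_0(q,p))\le\delta$.
\end{lemma}

\begin{proof}
Take ordinary states $\omega_1,\dots,\omega_d$ with probabilities $(1-\kappa)q_j$, and crash states $\omega'_1,\dots,\omega'_N$ with probabilities $\kappa/N$. Let
\[
\Delta S^j=L\,\mathbf 1_{\{\omega_j\}}-\sum_kp^k_j\,\mathbf 1_{\{\omega_k'\}} .
\]
The masses $1$ at each $\omega'_k$ and $\sum_kp^k_j/L$ at $\omega_j$ define, after normalization, an equivalent martingale measure. Below, $C$ depends only on $\Pi$.

\textbf{1.} Take a plan in $A(1)$. Its portfolio $\pi$ at $t_0$ is deterministic. Let $\xi^i=\int_0^Tc^i_tdt$ for $i<n$, and $\xi^n=X_T$. Then
\[
\sum_i\xi^i(\omega_j)=1+L\pi_j\ge0,\qquad \sum_i\xi^i(\omega_k')=1-p^k\cdot\pi\ge0 .
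\]
With $z^i_j:=\xi^i(\omega_j)/L$, it follows that $\sum_iz^i\in(1+C/L)P(p)$. Also $|\pi|\le C$ and $\xi^i/L\le C$. By \eqref{eq:jensen}, Assumption \ref{ass} holds and
\[
M_i(c^i)/L\le b_i\big(\E[(\xi^i/L)^{\g_i}]\big)^{1/\g_i}\le b_i\|z^i\|_{\g_i}+o(1)\qquad(\kappa\to0),
\]
uniformly in the plan and in $p$. Indeed, the crash terms are $O(\kappa)$ if $\g_i>0$, and may be dropped if $\g_i<0$.

\textbf{2.} Conversely, let $y=\sum_iz^i\in P(p)$. Take $\pi=(1-1/L)y$ and set
\[
\xi^i(\omega_j)=(L-1)z^i_j+1/n,\qquad \xi^i(\omega'_k)=1/(nL).
\]
Then $\sum_i\xi^i\le1+\pi\cdot\Delta S$. Let claimant $i<n$ consume at rate $\varphi_i/(nL)$ before $t_0$ and at rate $\varphi_i\xi^i$ afterwards. Its total consumption is at most $\xi^i$, so the plan is admissible and $X_T\ge\xi^n$. For fixed $L$, the $\xi^i$ are uniformly bounded and bounded away from zero. Hence, uniformly as $\kappa,t_0\to0$,
\[
M_i(c^i)/L\ge(1-1/L)\,b_i\|z^i\|_{\g_i}-o(1).
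\]
Both sets are closed downwards. The distance estimate follows by taking $L$ large, and then $\kappa$ and $t_0$ small.

\textbf{3.} Fix these parameters and $s\in(0,1)$. Multiply the portfolio and the consumption rates of a plan for $p$ by $1-s$, keeping initial wealth $1$. In the market $p'$, the resulting wealth is at least $(1-s)X$ as soon as $C|p-p'|\le s$. Thus $(1-s)K(p)\subset K(p')$, and symmetrically. This proves continuity.
\end{proof}

The second step chooses the scales so that each claimant cares about only one state, although all have the same beliefs.

\begin{proposition}\label{prop:shape}
Let $\g_1,\dots,\g_n$ be pairwise distinct, $\Pi\subset(0,\infty)^{nN}$ compact and $\delta>0$. There are a positive diagonal matrix $D$ and one-jump markets indexed by $p\in\Pi$, with $n$ risky assets and $n+N$ states, whose possibility sets $K(p)$ are continuous in $p$ and satisfy $\operatorname{dist}(D^{-1}K(p),P(p))\le\delta$.
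\end{proposition}

\begin{proof}
Take $d=n$, let $q^\eps_j$ be proportional to $\eps^{\g_j^2}$, and put $p^{k,\eps}_j:=\eps^{2\g_j}p^k_j$. The substitution $\hat z_j=\eps^{2\g_j}z_j$ maps $P(p^\eps)$ onto $P(p)$. Completing the square shows that $\|z\|_{\g_i}$ is a multiple, depending only on $i$ and $\eps$, of
\[
N_i(\hat z):=\Big(\hat z_i^{\g_i}+\sum_{j\ne i}\eps^{(\g_j-\g_i)^2}\hat z_j^{\g_i}\Big)^{1/\g_i}.
\]
Up to a diagonal matrix independent of $p$, the set $K_0(q^\eps,p^\eps)$ is therefore
\[
Q_\eps(p):=\Big\{(N_i(\hat z^i))_{i\le n}:\ \hat z^i\ge0,\ \sum_i\hat z^i\in P(p)\Big\}.
\]
As $\eps\to0$, we have $N_i(\hat z)\le\hat z_i+o(1)$ uniformly on bounded sets. So every point of $Q_\eps(p)$ is within $o(1)$ of $P(p)$.

Conversely, fix a strictly positive $y^0$ that belongs to all $P(p)$, $p\in\Pi$. For $e\in P(p)$ and $s\in(0,1)$, take $\hat z^i_j=(1-s)e_i\mathbf 1_{\{i=j\}}+sy^0_j/n$. Then $\sum_i\hat z^i\in P(p)$ and $N_i(\hat z^i)\to(1-s)e_i+sy_i^0/n$, uniformly in $e$ and $p$. Since $s$ is arbitrary, $Q_\eps(p)\to P(p)$ uniformly on $\Pi$. Fix a small $\eps$, and apply Lemma \ref{lem:crash} to $q^\eps$ and $\{p^\eps:p\in\Pi\}$ with sufficient accuracy.
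\end{proof}

We now pass from approximation to exact realization. A \emph{table} consists of distinct wealth levels $x_1,\dots,x_N>0$, vectors $e^1,\dots,e^N\in(0,\infty)^n$ and a vector $\mu\in(0,\infty)^n$. Its shares are $w^k_i:=\mu_i(e^k_i)^{\g_i}/\sum_j\mu_j(e^k_j)^{\g_j}$. A market and weights $\lambda$ \emph{realize} the table if
\[
V_i(x_k)=\mu_iU_i(e^k_i)\qquad\text{for all }i,k .
\]
In that case $w(x_k)=w^k$ and $m_i(x_l)/m_i(x_k)=e^l_i/e^k_i$.

\begin{theorem}\label{thm:realize}
Every realized table satisfies
\begin{equation}\label{eq:afriat}
\sum_iw^k_i\,\frac{e^l_i}{e^k_i}\le\frac{x_l}{x_k}\qquad\text{for all }k\ne l .
\end{equation}
Conversely, suppose that the risk aversions are pairwise distinct and that all these inequalities are strict. Then the table is realized by some Pareto weights and a one-jump market with $n$ risky assets and $n+N$ states.
\end{theorem}

\begin{proof}
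Necessity is \eqref{eq:key}. For sufficiency we build a polytope from supporting hyperplanes, in the manner of Afriat \cite{Afriat}. Let $G(e):=\sum_i\mu_iU_i(e_i)$. Let $\mathcal B\subset(0,\infty)^{nN}$ be a closed ball around $\mathbf e=(e^1,\dots,e^N)$ on which the strict inequalities persist. For $\mathbf v=(v^1,\dots,v^N)\in\mathcal B$, put
\[
p^k(\mathbf v):=x_k\frac{\nabla G(v^k)}{\nabla G(v^k)\cdot v^k}.
\]
The inequalities say that $p^k(\mathbf v)\cdot v^l\le x_l$, with equality for $l=k$. Hence $v^k$ belongs to $x_kP(p(\mathbf v))$, and maximizes $G$ there by concavity.

Apply Proposition \ref{prop:shape} to $\Pi=p(\mathcal B)$, and let $\Phi^k_\delta(\mathbf v)$ be the maximizer of $G$ on $x_kD^{-1}K(p(\mathbf v))$. By Lemma \ref{lem:argmax} and compactness of $\mathcal B$, the map $\Phi_\delta=(\Phi_\delta^k)_k$ is continuous and converges uniformly to the identity as $\delta\to0$. For small $\delta$, the map $\mathbf v\mapsto\mathbf e+\mathbf v-\Phi_\delta(\mathbf v)$ sends $\mathcal B$ into itself. Brouwer's theorem gives $\mathbf v$ with $\Phi_\delta(\mathbf v)=\mathbf e$.

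Take the market indexed by $p(\mathbf v)$ and the weights $\lambda_i=\mu_iD_{ii}^{-\g_i}$. Then $F(De)=G(e)$ for all $e$. Thus $m(x_k)=De^k$ and $V_i(x_k)=\mu_iU_i(e^k_i)$.
\end{proof}

For $N=2$, the inequalities \eqref{eq:afriat} are exactly the two inequalities in \eqref{eq:key}.

\subsection{Existence of losers}

\begin{theorem}\label{thm:losers}
Let $n\ge3$ and let the risk aversions be pairwise distinct. Fix a claimant $i$, wealth levels $0<x_1<\dots<x_N$ and positive numbers $f_1,\dots,f_N$.
\begin{enumerate}
\item[(a)] There are Pareto weights and a one-jump market such that $m_i(x_k)/m_i(x_l)=f_k/f_l$ for all $k,l$.
\item[(b)] Suppose that $R_i$ is neither the largest nor the smallest risk aversion. For any given weights and any $\delta>0$, there are $L>0$ and a one-jump market with three risky assets such that
\[
\Big|\frac{m_i(x_k/L)}{m_i(x_l/L)}-\frac{f_k}{f_l}\Big|<\delta\qquad\text{for all }k,l .
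\]
\end{enumerate}
Both statements also hold with $w_i$ in place of $m_i$.
\end{theorem}

\begin{proof}
\textbf{1.} Let $\mathcal I$ be a set of at least two claimants. For $j\in\mathcal I$ put $e^k_j:=a_k^{1/(1+R_j)}$, where $a_k>0$ is determined by $\sum_{j\in\mathcal I}(e^k_j)^2=x_k^2$. Then $(e^k_j)^{-R_j}=e^k_j/a_k$, and no two of the vectors $(e^k_j)_{j\in\mathcal I}$ are proportional. With $u_k:=\sum_{j\in\mathcal I}(e^k_j)^{\g_j}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:base}
\frac1{x_l}\sum_{j\in\mathcal I}(e^k_j)^{-R_j}e^l_j<\frac{x_k}{a_k}=\frac{u_k}{x_k}\qquad(k\ne l).
\end{equation}

\textbf{2.} For (a), let $\mathcal I$ consist of all claimants but $i$, with $\mu_j=1$. Put $e^k_i=f_k$ and $\mu_i=s$. By \eqref{eq:base}, the inequalities \eqref{eq:afriat} are strict for small $s$, and Theorem \ref{thm:realize} applies. For the shares, take instead $e^k_i=(f_ku_k/(1-sf_k))^{1/\g_i}$. These numbers have positive limits as $s\to0$, so the inequalities are again strict for small $s$, and $w^k_i=sf_k$.

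\textbf{3.} For (b), define
\[
U(y):=\max\Big\{\sum_j\lambda_jU_j(b_jz_j):\ z_j\ge0,\ \sum_jz_j=y\Big\}.
\]
The optimal division is $\zeta_j(y)=(\lambda_jb_j^{\g_j}/U'(y))^{1/R_j}$, and each $\zeta_j$ is an increasing bijection of $(0,\infty)$. Let $j_+$ and $j_-$ be the most and the least risk averse claimants. Since $\sum_j\zeta_j(y)=y$, we have $\zeta_{j_+}(y)/y\to1$ as $y\to0$ and $\zeta_{j_-}(y)/y\to1$ as $y\to\infty$. Hence $\zeta_i(y)/y\to0$ at both ends, and for $z>0$,
\begin{equation}\label{eq:regvar}
\frac{U'(\eps z)}{U'(\eps)}\to z^{-R_{j_+}},\qquad \frac{U'(z/\eps)}{U'(1/\eps)}\to z^{-R_{j_-}}\qquad(\eps\to0).
\end{equation}

Use Step 1 with $\mathcal I=\{j_+,j_-\}$. On three states, define wealth vectors and masses by
\[
y^k:=\big(\eps e^k_{j_+},\ e^k_{j_-}/\eps,\ \zeta_i^{-1}(f_k)\big),\qquad
\bar q:=\Big(\frac1{\eps U'(\eps)},\ \frac{\eps}{U'(1/\eps)},\ s\Big),
\]
and let $q$ be the normalization of $\bar q$. By \eqref{eq:regvar},
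\begin{equation}\label{eq:limit}
\lim_{\eps\to0}\sum_{\omega=1}^3\bar q_\omega U'(y^k_\omega)y^l_\omega=\sum_{j\in\mathcal I}(e^k_j)^{-R_j}e^l_j+O(s).
\end{equation}
Let $p^k$ be proportional to $(q_\omega U'(y^k_\omega))_\omega$, with $p^k\cdot y^k=x_k$. Take $s$ small, and then $\eps$ small. By \eqref{eq:base} and \eqref{eq:limit}, $p^k\cdot y^l<x_l$ for $k\ne l$. So $y^k$ maximizes $\sum_\omega q_\omega U(y_\omega)$ on $x_kP(p)$. The maximizer $\tilde m^k$ of $F$ on $x_kK_0(q,p)$ therefore satisfies
\[
\lambda_j(\tilde m^k_j)^{\g_j}=\sum_\omega q_\omega U'(y^k_\omega)\,\zeta_j(y^k_\omega)\qquad\text{for all }j .
\]

Take $j=i$ and replace $q$ by $\bar q$, which does not affect ratios. The first two terms tend to zero with $\eps$, because $\zeta_i(y)/y$ does. The third equals $s\lambda_i(b_if_k)^{\g_i}$. Thus $\tilde m^k_i/\tilde m^l_i\to f_k/f_l$. Fix a small $\eps$. By Lemmas \ref{lem:crash} and \ref{lem:argmax}, there are a one-jump market and $L$ for which $m(x_k/L)$ is as close as we wish to $\tilde m^k$, for every $k$. This proves (b).

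By \eqref{eq:limit} with $l=k$, the ratios of the shares of claimant $i$ in the static problem tend to the ratios of the numbers $f_k^{\g_i}/u_k$, as $\eps\to0$ and then $s\to0$. Starting from $(f_ku_k)^{1/\g_i}$ in place of $f_k$ gives the statement for $w_i$.
\end{proof}

\subsection{The share of the losers}

We need an inequality whose constant does not deteriorate for large windfalls. In the limit $g\to1$ it follows from Cassels' reverse Cauchy--Schwarz inequality \cite{Watson}.

\begin{lemma}\label{lem:ineq}
Let $0<R_-\le R_+$ with $R_-R_+\ge1$, and let $\tau$ be given by \eqref{eq:tau}. Let $g,h$ be random variables with finitely many values, such that $g>1$ and $g^{-R_+}\le h\le g^{-R_-}$. Then $\alpha:=g-1$ and $\beta:=1-h$ satisfy
\[
\E[\alpha\beta]\ge(1-\tau)\,\E[\alpha]\,\E[\beta].
\]
\end{lemma}

\begin{proof}
Put $\rho=\sqrt{R_-R_+}$.

\textbf{1.} Suppose that $\rho=1$. Write $g=e^{2s}$ and $h=e^{-2t}$. Then $t/s\in[1/R_+,R_+]$, which means $|s-t|\le\sqrt\tau\,(s+t)$. Convexity of $\sinh$ on $\R_+$ gives
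\[
\sinh\frac{|s-t|}2\le\sqrt\tau\,\sinh\frac{s+t}2 .
\]
Multiplying by $2e^{(s-t)/2}$, we get $|\sqrt{gh}-1|\le\sqrt\tau\,(\sqrt g-\sqrt h)$. Since $(\sqrt g-\sqrt h)^2=\alpha\beta+(\sqrt{gh}-1)^2$, this reads $(\sqrt{gh}-1)^2\le\frac{\tau}{1-\tau}\alpha\beta$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E[\alpha]\E[\beta]-\E[\alpha\beta]&=\E[gh]-\E[g]\E[h]\le\E[gh]-\big(\E\sqrt{gh}\big)^2\\
&\le\E\big[(\sqrt{gh}-1)^2\big]\le\frac{\tau}{1-\tau}\,\E[\alpha\beta],
\end{align*}
which is the claim.

\textbf{2.} Suppose that $\rho>1$. Consider the laws on the given finite set of values with a fixed $\E[\alpha]$. On them the claimed inequality is linear, and the extreme laws have at most two atoms. We may thus assume that there are two atoms, with $\alpha_1\ge\alpha_2$. If $\beta_1\ge\beta_2$, the covariance of $\alpha$ and $\beta$ is nonnegative and we are done.

Otherwise put $\tilde\beta:=1-h^{1/\rho}$. Then $\beta=1-(1-\tilde\beta)^\rho$ is an increasing concave function of $\tilde\beta$ that vanishes at zero. Hence $\beta_2/\beta_1\le\tilde\beta_2/\tilde\beta_1$. The quotient $\E[\alpha\beta]/\E[\beta]$ is an average of $\alpha_1$ and $\alpha_2$, nonincreasing in $\beta_2/\beta_1$. Step 1 applies to $(g,h^{1/\rho})$ with the same $\tau$, so
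\[
\frac{\E[\alpha\beta]}{\E[\beta]}\ge\frac{\E[\alpha\tilde\beta]}{\E[\tilde\beta]}\ge(1-\tau)\E[\alpha].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:threshold}
In any market, let $0<x<x'$ and $\mathcal L:=\{i:m_i(x')\le m_i(x)\}$. Some claimant is outside $\mathcal L$. If $0<R_-\le R_j\le R_+$ for all $j\notin\mathcal L$, then
\[
\sum_{i\in\mathcal L}w_i(x)\le\tau\quad\text{when }R_-R_+\ge1,\qquad
\sum_{i\in\mathcal L}w_i(x')\le\tau\quad\text{when }R_-R_+\le1 .
\]
\end{theorem}

\begin{proof}
Put $\alpha_i=g_i-1$ and $\beta_i=1-h_i$. These two numbers have the same sign. By \eqref{eq:key}, $\av{gh}>\av h$, that is, $\av\alpha>\av{\alpha\beta}\ge0$. So some claimant gains, and $\av{\alpha\beta}>0$. Also by \eqref{eq:key}, $\av g\av h\le\av{gh}$, that is, $\av{\alpha\beta}\le\av\alpha\av\beta$. Altogether,
\begin{equation}\label{eq:three}
\av\alpha>0,\qquad\av\beta>0,\qquad\av{\alpha\beta}\le\av\alpha\av\beta .
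\end{equation}

Let $W=\sum_{j\notin\mathcal L}w_j(x)$, and let $\E$ denote here the average over $j\notin\mathcal L$ with weights $w_j(x)/W$. On $\mathcal L$ we have $\alpha,\beta\le0$. If $R_-R_+\ge1$, Lemma \ref{lem:ineq} gives
\[
W\,\E[\alpha\beta]\le\av{\alpha\beta}\le\av\alpha\av\beta\le W^2\,\E[\alpha]\E[\beta]\le\frac{W^2}{1-\tau}\,\E[\alpha\beta].
\]
Hence $W\ge1-\tau$.

If $R_-R_+\le1$, put $\tilde g=1/h$ and $\tilde h=1/g$, so that $\tilde h_j=\tilde g_j^{-1/R_j}$. Let $\av{\cdot}'$ be the average with weights $w(x')$. By \eqref{eq:update},
\[
\av{\tilde g}'=\frac{\av g}{\av{gh}}>1,\qquad
\av{\tilde h}'=\frac{\av h}{\av{gh}}<1,\qquad
\av{\tilde g\tilde h}'=\frac1{\av{gh}}\ge\av{\tilde g}'\av{\tilde h}',
\]
where the first inequality uses $\av g-\av{gh}=\av\beta+\av{\alpha\beta}>0$. Thus \eqref{eq:three} holds for the new data, and $\mathcal L=\{i:\tilde g_i\le1\}$. The interval $[1/R_+,1/R_-]$ has the same $\tau$, and the product of its endpoints is at least $1$. The preceding argument applies.
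\end{proof}

\subsection{The size of the loss}

In this subsection we fix a claimant $i$. We let $R_-$ and $R_+$ be the smallest and the largest of the $R_j$, $j\ne i$, and put
\[
\Lambda_i:=\frac{(\sqrt{R_+}-\sqrt{R_-})^2}{4(\sqrt{R_i}+\sqrt{R_-})(\sqrt{R_i}+\sqrt{R_+})} .
\]

\begin{theorem}\label{thm:loss}
In any market and for all $0<x<x'$,
\[
V_i(x)-V_i(x')\le\Lambda_i\,\big(V(x')-V(x)\big).
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:basic}, it suffices to prove $-V_i'(x)\le\Lambda_iV'(x)$ where $m$ is differentiable. Put $\eta_j:=xm_j'(x)/m_j(x)$. For $x'=xe^s$ we have $g_j=1+s\eta_j+o(s)$ and $h_j=1-sR_j\eta_j+o(s)$. The left inequality in \eqref{eq:key}, used for both signs of $s$, gives $\av\eta=1$. With $\rho=\sqrt{R_-R_+}$, the covariance of $g$ and $h$ is then
\begin{equation}\label{eq:cov}
\av{gh}-\av g\av h=-s^2\av{(\eta-1)(R\eta-\rho)}+o(s^2).
\end{equation}
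It is nonnegative by \eqref{eq:key}, so $\av{(\eta-1)(R\eta-\rho)}\le0$.

Let $\Gamma:=(\sqrt{R_+}-\sqrt{R_-})^2/4$. The convex function $R\mapsto(R-\rho)^2/(4R)$ equals $\Gamma$ at $R_-$ and at $R_+$. Minimizing over $\eta_j$ gives
\begin{equation}\label{eq:quad}
(\eta_j-1)(R_j\eta_j-\rho)\ge-\frac{(R_j-\rho)^2}{4R_j}\ge-\Gamma\qquad(j\ne i).
\end{equation}
We have $V_i'=w_i\eta_iV'$, so there is nothing to prove if $\eta_i\ge0$. If $\eta_i=-\ell<0$, then $w_i(1+\ell)(\rho+R_i\ell)\le(1-w_i)\Gamma$, that is,
\[
w_i\le\psi(\ell):=\frac{\Gamma}{\Gamma+(1+\ell)(\rho+R_i\ell)} .
\]
Since $2\sqrt{\Gamma+\rho}=\sqrt{R_+}+\sqrt{R_-}$,
\[
-\frac{V_i'}{V'}\le\ell\psi(\ell)=\frac{\Gamma}{(\Gamma+\rho)/\ell+R_i+\rho+R_i\ell}
\le\frac{\Gamma}{R_i+\rho+2\sqrt{R_i(\Gamma+\rho)}}=\Lambda_i .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $n\ge3$ and let the risk aversions be pairwise distinct. Over all one-jump markets, Pareto weights and pairs $x<x'$ with $m_i(x')<m_i(x)$,
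\[
\sup\,\min\{w_i(x),w_i(x')\}=\tau,\qquad \sup\,\frac{V_i(x)-V_i(x')}{V(x')-V(x)}=\Lambda_i .
\]
\end{proposition}

\begin{proof}
The upper bounds are Theorems \ref{thm:threshold} and \ref{thm:loss}. Fix $\ell>0$ and $0<w_i<\psi(\ell)$. Put $\eta_i=-\ell$, and $\eta_j=(1+\rho/R_j)/2$ for $j\ne i$. Equality holds throughout \eqref{eq:quad} for the two claimants with risk aversions $R_\pm$.

The condition $\av\eta=1$ requires the average of $\eta_j-1$ over $j\ne i$ to equal $w_i(1+\ell)/(1-w_i)$. This number lies in $(0,\Gamma/\rho)$. With $r=\sqrt{R_+/R_-}>1$, the values of $\eta_j-1$ for the two extreme claimants are
\[
\frac{1/r-1}2<0\qquad\text{and}\qquad\frac{r-1}2>\frac{(r-1)^2}{4r}=\frac\Gamma\rho .
\]
We can therefore split the mass $1-w_i$ between them so that $\av\eta=1$. Then
\[
\av{(\eta-1)(R\eta-\rho)}=w_i(1+\ell)(\rho+R_i\ell)-(1-w_i)\Gamma<0 .
\]
Both properties survive if we give small positive shares to the remaining claimants and adjust the split.

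Put $g_j=e^{s\eta_j}$ and $h_j=g_j^{-R_j}$. By \eqref{eq:cov}, $1<\av g<\av{gh}/\av h$ for small $s>0$. Choose $x'/x$ strictly between the last two numbers. Theorem \ref{thm:realize} realizes the table with levels $x,x'$, vectors $e^1=(1,\dots,1)$ and $e^2=g$, and $\mu=w$. In that market $w_i(x)=w_i$ and $w_i(x')=w_i+O(s)$, while
\[
V_j(x')-V_j(x)=sw_j\eta_j+O(s^2)\qquad\text{for all }j .
\]
So claimant $i$ loses, and the ratio of its loss to the household's gain tends to $w_i\ell$ as $s\to0$. Finally let $w_i\uparrow\psi(\ell)$. We have $\psi(0+)=\tau$, and $\ell\psi(\ell)=\Lambda_i$ at $\ell=\sqrt{(\Gamma+\rho)/R_i}$.
\end{proof}

\subsection{Continuous prices}

The next result covers incomplete diffusion models. Its proof combines the familiar fact that continuous wealth paths cannot cross without meeting with an exchange argument for concave objectives, of the kind used in \cite{Quah}.

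\begin{theorem}\label{thm:continuous}
If $S$ is continuous, every $m_i$ is nondecreasing.
\end{theorem}

\begin{proof}
\textbf{1.} Let $x<x'$, $c\in A(x)$ and $c'\in A(x')$, with portfolios $\pi,\pi'$ and wealth processes $X,X'$. We construct $\delta=(\delta^1,\dots,\delta^n)$ such that
\begin{equation}\label{eq:exchange}
0\le\delta^i\le(c'^i-c^i)^+,\qquad c+\delta\in A(x'),\qquad c'-\delta\in A(x).
\end{equation}
Put $Y=X'-X$ and $C^\pm=\sum_{i<n}(c'^i-c^i)^\pm$. The process $Y$ is continuous, $Y_0>0$, and
\[
dY=(\pi'-\pi)\,dS-C^+dt+C^-dt .
\]
Let $\sigma$ be the first zero of $Y$, with $\sigma=\infty$ if there is none. Define
\[
\theta_t:=\exp\Big(-\int_0^t\frac{C^-_s}{Y_s}\,ds\Big)\quad(t<\sigma),\qquad\theta_t:=0\quad(t\ge\sigma).
\]
This process takes values in $[0,1]$. It is predictable, being the pointwise limit of $\theta\mathbf 1_{[0,\sigma_k]}$, where $\sigma_k=\inf\{t:Y_t\le1/k\}$. Integration by parts up to $\sigma_k$ gives, for $t<\sigma$,
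\[
\theta_tY_t=x'-x+\int_0^t\theta_s(\pi'_s-\pi_s)\,dS_s-\int_0^t\theta_sC^+_s\,ds .
\]
Both sides are continuous on $[0,T]$ and constant after $\sigma$, so the identity holds for all $t$.

Set $\delta^i=\theta(c'^i-c^i)^+$ for $i<n$, and $\delta^n=\theta_TY_T$. The plans $c+\delta$ and $c'-\delta$ are financed from $x'$ and $x$, respectively, by the wealth processes
\[
X+\theta Y=(1-\theta)X+\theta X'\ge0,\qquad X'-\theta Y=\theta X+(1-\theta)X'\ge0 .
\]
This proves \eqref{eq:exchange}.

\textbf{2.} The two new plans have the same sum as $c$ and $c'$, and lie between them pointwise. By concavity,
\[
J(c+\delta)+J(c'-\delta)\ge J(c)+J(c').
\]
Let $c$ and $c'$ run through maximizing sequences. Since $J(c'-\delta)\le V(x)$, the plans $c+\delta$ form a maximizing sequence for $x'$. Passing to the limit in $M(c+\delta)\ge M(c)$ gives $m(x')\ge m(x)$.
\end{proof}

\subsection{Comparison with the single agent}

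\begin{proposition}\label{prop:two}
Let $n=2$. In every market, $m_1$ and $m_2$ are strictly increasing. The CSP is strictly decreasing if $R_1>R_2$, constant if $R_1=R_2$, and strictly increasing if $R_1<R_2$.
\end{proposition}

\begin{proof}
Let $x<x'$. If only one claimant gained, Theorem \ref{thm:threshold} would apply with $R_-=R_+$ and $\tau=0$. This is impossible because shares are positive. Hence $g_1,g_2>1$. Moreover, \eqref{eq:key} gives
\[
(g_1-g_2)(h_1-h_2)\ge0 .
\]
If $R_1=R_2$, this forces $g_1=g_2$, and the shares do not change. Suppose that $R_1>R_2$. Then $g_1\ge g_2$ implies $h_1<h_2$. So either $g_1=g_2$ and $h_1<h_2$, or $g_1<g_2$ and $h_1\le h_2$. In both cases $g_1h_1<g_2h_2$, and $w_1(x')<w_1(x)$ by \eqref{eq:update}. The remaining case is symmetric.
\end{proof}

The test proposed in \cite{MNP} thus holds in every market: a nonmonotone CSP rules out a single agent with power utilities. The shape found there for the couple does depend on the market. In a complete market, $1/w_3$ is a positive combination of exponentials of $\log V'(x)$, so the CSP changes direction at most once. Applying Theorem \ref{thm:losers} to $w_3$, with $f_k$ alternating between $1$ and $2$, gives the following.

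\begin{corollary}
Let $n=3$, with pairwise distinct risk aversions, and let $N\ge1$. For suitable weights there is a one-jump market in which the CSP changes direction at least $N$ times. If $R_3$ lies strictly between $R_1$ and $R_2$, such a market exists for any weights.
\end{corollary}

\section{Application}\label{sec:application}

The numerical study in \cite{MNP} uses $(\g_1,\g_2,\g_3)=(-9,-3,-2)$, that is, $(R_1,R_2,R_3)=(10,4,3)$. The sharp constants, rounded, are as follows.
\begin{center}
\begin{tabular}{lccc}
claimant & $[R_-,R_+]$ & $\tau$ & $\Lambda_i$\\ \hline
first spouse & $[3,4]$ & $0.0052$ & $0.0007$\\
second spouse & $[3,10]$ & $0.0854$ & $0.0265$\\
final wealth & $[4,10]$ & $0.0507$ & $0.0185$
\end{tabular}
\end{center}
If the second spouse has a share of at least $8.6\%$, she gains from every windfall in every market. Her loss never exceeds $2.7\%$ of the utility gain of the household. On the other hand, her risk aversion is the intermediate one. By Theorem \ref{thm:losers}(b), she does lose in some market, even with the equal weights of the basic problem in \cite{MNP}.

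For a numerical example, take initial shares $w=(0.48,\,0.04,\,0.48)$ and growth factors $g=(1.08,\,0.98,\,1.15)$. Then $h\approx(0.46319,\,1.08417,\,0.65752)$ and
\[
\av g=1.1096<1.11<\frac{\av{gh}}{\av h}\approx1.1105 .
\]
By Theorem \ref{thm:realize}, these figures occur for suitable weights in a market with three risky assets and five states. In that market, a windfall of $11\%$ raises the certainty equivalent of the first spouse by $8\%$ and that of final wealth by $15\%$, and lowers that of the second spouse by $2\%$.

\end{document}
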